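\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{quest}[defi]{Question}
\newcommand{\ol}{\overline}
\newcommand{\vp}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\pao}[2]{\langle #1\to #2\rangle}
\newcommand{\Usat}{\mathcal{USAT}}
\newcommand{\Pcls}[1]{#1\mbox{--}\mathcal{CLS}}
\DeclareMathOperator{\sem}{ss}
\DeclareMathOperator{\sso}{ss_1}
\DeclareMathOperator{\rs}{rs}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\crit}{crit}

\begin{document}

\title{Separating semantic space from resolution space,\\
  and asymmetric from symmetric width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Beyersdorff and Kullmann showed that resolution space is at most three times semantic space, and asked whether the two measures are equal. They are not: we construct 4-CNFs, of size polynomial in their space, whose resolution space is at least $3/2-o(1)$ times their semantic space. For the original semantic space of Alekhnovich, Ben-Sasson, Razborov and Wigderson, where one clause is inferred at a time, we obtain 12-CNFs with a gap of a (small) constant factor greater than $1$. Both separations come from one construction, which turns the cost of carrying out a single semantic inference in place into a lower bound for all refutations.

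  We also determine the largest gap between the two notions of width on 3-CNFs. For every $k\ge3$ there is a 3-CNF, of size exponential in $k$, with asymmetric width $k$ and symmetric width $2k-1$. This is optimal, and it refutes a conjecture of Beyersdorff and Kullmann.
\end{abstract}

\tableofcontents

\section{Introduction}

Space and width are standard measures for the difficulty of refuting a clause-set by resolution, and each comes in several versions. Beyersdorff and Kullmann \cite{BK13} arrange these versions in one picture. Two of their comparisons lose a constant factor, and for both it is left open whether a loss is necessary. We show that it is.

For an unsatisfiable clause-set $F$ the measures concerned are as follows.
\begin{description}
\item[Space] (the number of clauses kept in memory)
  \begin{itemize}
  \item \textbf{resolution space} $\rs(F)$, where only resolvents may be inferred (see \cite{ET01});
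  \item \textbf{stepwise semantic space} $\sso(F)$, where any one implied clause may be added to the memory (the semantic clause space of \cite{ABRW02});
  \item \textbf{semantic space} $\sem(F)$, where the memory may be replaced by any clause-set it implies (\cite{BK13}).
  \end{itemize}
\item[Width] (the length of clauses)
  \begin{itemize}
  \item \textbf{symmetric width} $\wid(F)$, where all clauses are bounded (\cite{BW01});
  \item \textbf{asymmetric width} $\whd(F)$, where one parent of each resolution step is bounded (\cite{Kl93,Ku04}).
  \end{itemize}
\end{description}

\subsection{Semantic and syntactic inference}

We have $\sem\le\sso\le\rs+1$. In the other direction, \cite{ABRW02} simulates stepwise semantic space at the cost of a factor $2$, and \cite[Theorem 3.20]{BK13} gives $\rs\le3\sem-2$. Question 3.21 of \cite{BK13} asks whether the factor $3$ is optimal, and whether $\rs=\sem$ might always hold.

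We are not aware of any earlier separation of these measures by more than the additive constants caused by differing conventions. The standard lower bounds for resolution space \cite{ABRW02,AD08,BN11} apply to semantic inference as well, and so they do not distinguish the measures. Later comparisons concern polynomial equivalences \cite{PR22}, or restrictions of resolution such as tree-like and negative resolution \cite{JT26}. We prove that semantic inference saves a constant fraction of the memory on some clause-sets of bounded clause-length.

\subsection{Asymmetric and symmetric width}

If all clauses of $F$ have length at most $q$, then
\begin{equation}\label{eq:wid}
  \wid(F)\le\whd(F)+\max(q,\whd(F))
\end{equation}
by \cite{Ku04}; see \cite[Corollary 5.5]{BK13}. Through this inequality, bounds in terms of asymmetric width, such as the total-space bound of \cite{Bon16}, are translated into bounds in terms of symmetric width. Conjecture 5.6 of \cite{BK13} says that the doubling is unnecessary, namely that $\wid(F)\le\whd(F)+q-1$. We show that for $q=3$ and $\whd(F)\ge3$ the right-hand side of \eqref{eq:wid} can be lowered by $1$ and no further.

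\subsection{Methods}

It does not suffice to exhibit one inference which is expensive to simulate. A resolution refutation can avoid it by splitting on its resolution variables, and then treating the cases one after the other. We therefore place many copies of the inference in series, more copies than there are clauses in memory, and connect them by wide pebbling graphs. At any time some copy is untouched. We show that a refutation has to perform an untouched copy in place, since otherwise it loses all its progress.

Several ingredients are known. Pebbling formulas with disjunctions as nodes go back to \cite{BW01}, our barriers are a variant of the road graphs of \cite{CLNV15}, and arguing with pebble-free paths goes back to \cite{Co74}. Satisfying the memory with one literal per clause is the method of \cite{ET01,ABRW02,AD08}. In Section \ref{sec:tseitin} we use critical assignments \cite{Ha85} for Tseitin clause-sets on expanders \cite{Ur87}, and the width argument of \cite{BW01}.

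\subsection{Overview on results}

\begin{enumerate}
\item Theorem \ref{thm:transfer}: from in-place inference to space lower bounds.
\item Theorem \ref{thm:lines}: 4-CNFs with $\rs+1\ge\sso\ge(3/2-o(1))\sem$.
\item Theorem \ref{thm:tseitin}: 12-CNFs with $\rs\ge(4610/4609-o(1))\sso$.
\item Theorem \ref{thm:width}: 3-CNFs with $\whd=k$ and $\wid=2k-1$, for all $k\ge3$.
\end{enumerate}
Together with an easy improvement of the simulations (Lemma \ref{lem:sim}), this gives the following ranges for the worst-case ratios as the measures tend to infinity. The two ratios for space are not determined exactly.
\begin{center}
  \begin{tabular}{l|c|c}
    ratio & previously & now\\\hline
    $\rs/\sem$ & $[1,3]$ & $[3/2,\,5/2]$\\
    $\rs/\sso$ & $[1,2]$ & $[4610/4609,\,3/2]$\\
    $\wid/\whd$ on 3-CNFs & $[1,2]$ & $2$
  \end{tabular}
\end{center}

\section{Preliminaries}

\subsection{Clause-sets and resolution}

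We follow the notation of \cite{BK13}. A clause is a finite set of literals without a complementary pair, and $\bot$ is the empty clause. A clause-set is a finite set of clauses, and $\top$ is the empty one. $\Usat$ is the class of unsatisfiable clause-sets, and $\Pcls q$ is the class of those with all clauses of length at most $q$. The result of applying a partial assignment $\vp$ to $F$ is $\vp*F$, and $\vp_C$ sets exactly the literals of the clause $C$ to $0$. A partial assignment satisfies a clause if it makes one of its literals true. We write $[m]:=\set{1,\dots,m}$.

For $F\in\Usat$, $\wid(F)$ is the least $k$ such that some resolution refutation has only clauses of length at most $k$, and $\whd(F)$ is the least $k$ such that in some refutation every step has a parent of length at most $k$. The hardness $\hd(F)$ is the least Horton-Strahler number of a resolution tree refuting $F$.

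\subsection{Space}

\begin{defi}
  Consider a sequence $\top=M_0,M_1,\dots,M_N$ of clause-sets. Its \textbf{space} is $\max_\tau|M_\tau|$. A \textbf{download} adds one clause of $F$.
  \begin{enumerate}
  \item In a \textbf{semantic sequence} for $F$, every step is a download or fulfils $M_{\tau-1}\models M_\tau$.
  \item In a \textbf{stepwise sequence}, every step is a download, erases one clause, or adds one clause implied by $M_{\tau-1}$. The sequence is \textbf{syntactic} if each inferred clause is a resolvent of two clauses of $M_{\tau-1}$.
  \item In a \textbf{resolution sequence}, every step is a download, or erases any number of clauses and adds at most one resolvent of two clauses of $M_{\tau-1}$.
  \end{enumerate}
  A semantic sequence is \textbf{complete} if $M_N\in\Usat$, the other two kinds if $\bot\in M_N$. The least space of a complete sequence is $\sem(F)$, $\sso(F)$ and $\rs(F)$, respectively.
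\end{defi}
Remarks:
\begin{enumerate}
\item A resolution sequence of space $k$ yields a syntactic stepwise sequence of space at most $k+1$.
\item A resolution tree of Horton-Strahler number $h$ can be evaluated by a resolution sequence of space $h+1$ (\cite[Lemma 3.16]{BK13}).
\item Applying $\vp$ to a semantic sequence for $F$ yields one for $\vp*F$, and $\whd(F)\le\sem(F)$ holds for all $F\in\Usat$ (\cite[Lemma 3.4, Theorem 6.4]{BK13}).
\end{enumerate}

The simulation in \cite{BK13} improves if one inserts a standard branching argument.
\begin{lem}\label{lem:sim}
  For $F\in\Usat$ we have $\rs(F)\le\frac52\sem(F)$ and $\rs(F)\le\frac32\sso(F)$.
\end{lem}
\begin{proof}
  We first show $\hd(G)\le\lfloor c/2\rfloor$ for $G\in\Usat$ with $c$ clauses, by induction. We may assume that $G$ is minimally unsatisfiable and $c\ge2$. For every literal $x$ we have
  \[ \hd(G)\le\max\big(\hd(\pao x1*G)+1,\ \hd(\pao x0*G)\big). \]
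  If some $x$ occurs at least twice, the two branches have at most $c-2$ and $c-1$ clauses, since $x$ is not pure. Otherwise every variable occurs at most twice. Then $G$ has a unit clause $\set{\ol x}$, as it would be satisfiable by Hall's theorem if all clauses had length at least $2$. Now the first branch contains $\bot$, and the second has at most $c-1$ clauses. In both cases the bound follows.

  So if $M\models C$ and $|M|\le k$, then refuting $\vp_C*M$ and restoring the literals of $C$ derives a subclause of $C$ with at most $\lfloor k/2\rfloor+1$ clauses in addition to $M$. We simulate a sequence of space $k$ by keeping a subclause of each of its clauses. A semantic step needs at most $k+(k-1)+\lfloor k/2\rfloor+1$ clauses, which also suffices for deriving $\bot$ at the end. A stepwise inference needs at most $(k-1)+\lfloor(k-1)/2\rfloor+1$ clauses.
\end{proof}

\subsection{Splitting long clauses}

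The \textbf{pieces} of a clause $A=\set{x_1,\dots,x_r}$, $r\ge2$, are
\[ \set{x_1,e_1},\ \set{\ol{e_1},x_2,e_2},\ \dots,\ \set{\ol{e_{r-1}},x_r}, \]
where the \textbf{splitting variables} $e_h$ are new and private to $A$. A unit clause is its own only piece. The clause $A$ has a syntactic stepwise derivation from its pieces in space $3$. For $x=x_t$ let $\psi_{A,x}$ be the partial assignment with $x\to1$, with $e_h\to1$ for $h<t$, and with $e_h\to0$ for $h\ge t$. It satisfies all pieces of $A$.

\section{Gates}\label{sec:gates}

\subsection{Fundamental definitions}

\begin{defi}
  A \textbf{gate} of size $m$ is a tuple $\Gamma=(H_1,\dots,H_m;S_1,\dots,S_m)$ of clauses $H_i$, not necessarily distinct, and sets $S_j\subseteq[m]$, such that $H_{S_j}\in\Usat$ for all $j$. Here $H_U:=\set{H_i:i\in U}$. By $X$ we denote the set of variables of the $H_i$.
\end{defi}
A gate describes one semantic inference: for sets $Y_i$ of new variables, the $m$ clauses $H_i\cup Y_i$ imply the $m$ clauses $R_j:=\bigcup_{i\in S_j}Y_i$.

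\begin{defi}
  Let $\Gamma$ be a gate of size $m$, and let $1\le w<m$. Put
  \[ W:=m+w,\qquad s:=m+2w-1,\qquad T:=2s+2. \]
  There are \textbf{barriers} $B_0,\dots,B_T$, listed from bottom to top, each with $4s+6$ \textbf{layers}. A layer has one \textbf{node} on each of the \textbf{tracks} $1,\dots,W$. Tracks $1,\dots,m$ are the \textbf{main tracks}, the other $w$ are the \textbf{side tracks}. Each node is a set of $s$ variables of its own, and is also read as a positive clause. The nodes of a barrier are ordered by layer, and within a layer by track.
  \begin{itemize}
  \item A node outside the first layer of its barrier has two \textbf{predecessors}: the previous node on its track, and the previous node in the order.
  \item A side node in the first layer of $B_g$, $g\ge1$, has one predecessor, the previous node on its track (in the last layer of $B_{g-1}$).
  \item The \textbf{sources} are the nodes of the first layer of $B_0$. The \textbf{sink} is the last node of $B_T$.
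  \end{itemize}
  For $g\in[T]$, \textbf{gate $g$} is a copy of $\Gamma$ on new variables $X^g$. Its \textbf{inputs} $a_1,\dots,a_m$ are the main nodes of the last layer of $B_{g-1}$, and its \textbf{outputs} $c_1,\dots,c_m$ are those of the first layer of $B_g$. For each $v\in a_i$ it has a further variable $v'$, and $Y_i:=\set{v':v\in a_i}$. (We suppress the index $g$ here.) The axioms are:
  \begin{enumerate}
  \item every source, and the \textbf{sink axioms} $\set{\ol v}$ for $v$ in the sink;
  \item $\set{\ol{v_1},\dots,\ol{v_d}}\cup u$, for each node $u$ with predecessors $u_1,\dots,u_d$ ($d\in\set{1,2}$) and all $v_1\in u_1,\dots,v_d\in u_d$;
  \item for each gate, the \textbf{input axioms} $\set{\ol v,v'}\cup H_i$ for $i\in[m]$, $v\in a_i$;
  \item for each gate, the \textbf{output axioms} $\set{\ol{v'}}\cup c_j$ for $j\in[m]$, $i\in S_j$, $v\in a_i$.
  \end{enumerate}
  The clause-set $F(\Gamma,w)$ consists of the input axioms and the pieces of all other axioms.
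\end{defi}
Remarks:
\begin{enumerate}
\item $F(\Gamma,w)$ has $O(m^6)$ clauses, each of length at most $\max(3,2+\max_i|H_i|)$.
\item The number $s$ is the space which we are going to rule out.
\end{enumerate}

\begin{lem}\label{lem:upper}
  $F:=F(\Gamma,w)$ is unsatisfiable, and $\sem(F)\le W+5$. If $S_1=\dots=S_m$, then also $\sso(F)\le W+5$.
\end{lem}
\begin{proof}
  Derive the sources, and then move up, keeping one node of each track in memory. In a barrier we treat the nodes $u$ in order, so that the predecessors $u_1,u_2$ of $u$ are present. For each $v\in u_1$ derive $\set{\ol v}\cup u$, by resolving away the variables of $u_2$ one after the other, and use it to resolve away $v$ from $u_1$. This takes two intermediate clauses, and three more for deriving the axioms from their pieces. Then erase the previous node on the track of $u$. Nodes with one predecessor are treated in the same way.

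  At a gate, use the input axioms to replace each $a_i$ in turn by $H_i\cup Y_i$. Replace these $m$ clauses by the $R_j$ in one semantic step. Then derive each $c_j$ in turn from $R_j$ and the output axioms, erasing $R_j$ when it is no longer needed. Finally resolve the sink with the sink axioms.

  Only the passage to the $R_j$ is not syntactic. If all $S_j$ are equal, it adds a single clause, and so it is allowed in a stepwise sequence.
\end{proof}

\subsection{Resistance}

We now formalise that a gate is expensive to pass in place. In the following, $I$ and $J$ stand for the inputs and outputs which the memory blocks, and $\Lambda$ for the intermediate results it holds.

\begin{defi}
  A \textbf{state} of $\Gamma$ is a triple $(I,J,\Lambda)$, where $I,J\subseteq[m]$, and $\Lambda$ is a set of pairs $(D,U)$ with $D$ a clause over $X$, $U\subseteq[m]$ and $H_U\models D$. Its \textbf{size} is $|I|+|J|+|\Lambda|$. An \textbf{escape} is a triple $(i,j,\beta)$, with $\beta$ a total assignment to $X$, such that
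  \begin{enumerate}
  \item $j\in[m]\setminus J$ and $i\in S_j\setminus I$;
  \item $i$ is the only index in $S_j$ whose clause is falsified by $\beta$;
  \item $\beta$ satisfies $D$ for all $(D,U)\in\Lambda$ with $U\subseteq S_j$.
  \end{enumerate}
  A state without an escape is \textbf{closed}.
\end{defi}
Since clauses are not tautological, $H_U\models D$ forces $U\ne\emptyset$.

\begin{defi}
  A \textbf{$w$-run} is a finite sequence of closed states of size less than $m+w$, such that the first state has $\Lambda=\emptyset$ and $|J|<w$, and in each step $J$ and $\Lambda$ together gain at most one new element. (Elements may be lost, and $I$ may change arbitrarily.) The run is \textbf{syntactic} if for each new pair $(D,U)$ the clause $D$ is some $H_i$, or is implied by the clauses of at most two pairs of the preceding state.

  The gate is \textbf{$w$-resistant} if $|J|\le m-2$ holds in all states of all $w$-runs. It is \textbf{syntactically $w$-resistant} if this holds for the syntactic $w$-runs.
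\end{defi}

\section{Space lower bounds}

Throughout this section $F:=F(\Gamma,w)$, and we consider stepwise sequences for $F$ of space at most $s$. We assume that no step adds a clause which is already present.

\subsection{Markings}

\begin{defi}
  A \textbf{reason} with \textbf{label} $x$ is either the assignment $\pao x1$, for a literal $x$ whose variable is not a splitting variable, or the assignment $\psi_{A,x}$, for a split axiom $A$ and $x\in A$. A \textbf{marking} of a clause-set $M$ consists of
  \begin{itemize}
  \item a \textbf{context}, that is, a total assignment to $X^1\cup\dots\cup X^T$, and
  \item for each $C\in M$ a reason satisfying $C$,
  \end{itemize}
  such that all these assignments are compatible, and their union $\vp$ falsifies no input axiom. An index $i$ is \textbf{active} in a gate if the context falsifies that copy of $H_i$. A node, or a set $Y_i$, is \textbf{pebbled} if $\vp$ makes one of its variables true.
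\end{defi}
Each pebble is due to a label, so different pebbled nodes belong to different clauses of $M$.

A marking is updated along a stepwise sequence as follows. The context stays fixed, and an erased clause loses its reason. For an added clause $C$ there are three rules.
\begin{enumerate}
\item[(M1)] Suppose that $\vp$ makes a literal $x\in C$ true. If the variable of $x$ is a splitting variable, give $C$ a reason in use which sets $x$. Otherwise give it $\pao x1$. This rule covers all inferred clauses, since $\vp$ satisfies $M$.
\item[(M2)] Otherwise, suppose that $C$ is an input axiom $\set{\ol v,v'}\cup H_i$. Then $i$ is active. If $v$ is unassigned, use $\pao{\ol v}1$. If not, then $v$ is true and $v'$ is unassigned, as $C$ is not falsified; use $\pao{v'}1$.
\item[(M3)] Otherwise $C$ is a piece of an axiom $A$, and no reason $\psi_{A,x}$ is in use. If $A$ has a negative literal $x$ which can be made true without contradicting $\vp$ and without falsifying an input axiom, use $\psi_{A,x}$. If not, use $\psi_{A,v}$ for a positive literal $v\in A$ such that neither $v$ nor $v'$ (if it exists) is false under $\vp$.
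\end{enumerate}
In the last case the positive literals of $A$ form a node, unless $A$ is a sink axiom. This node has $s$ variables, and each of the at most $s-1$ labels excludes at most one of them. So a suitable $v$ exists, and making it true falsifies no input axiom. Inspecting the rules, we obtain:

\begin{lem}\label{lem:rules}
  The update succeeds as long as the sink is not pebbled. A step creates at most one new pebble. Moreover:
  \begin{enumerate}
  \item A node with predecessors becomes pebbled only if all its predecessors are pebbled.
  \item $Y_i$ becomes pebbled only if $i$ is active and $a_i$ is pebbled.
  \item An output $c_j$ becomes pebbled only if there is $i\in S_j$ such that $Y_i$ is pebbled, or such that $i$ is active and $a_i$ is pebbled.
  \end{enumerate}
\end{lem}

\subsection{Releasing a gate}

For one gate $g$ we want to postpone the choice of the context. For a clause $C$, let $D(C)$ be the set of its literals over $X^g$, and let $U(C)$ be the set of those $i$ for which $C$ contains some $v'\in Y_i$ of gate $g$ positively. Call $C$ \textbf{local} if $H_{U(C)}\models D(C)$. The empty clause is not local.

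In a marking \textbf{with gate $g$ released}, $\vp$ assigns no variable of $X^g$ and no variable $v'$ of gate $g$, and local clauses are allowed to be left without a reason. We call those clauses \textbf{pending}. Rule (M1) applies whenever $\vp$ satisfies the added clause $C$. Otherwise the rules change in three places.
\begin{enumerate}
\item[(R1)] If $C$ is a downloaded input axiom $\set{\ol v,v'}\cup H_i$ of gate $g$, use $\pao{\ol v}1$ if $v$ is unassigned. If not, then $a_i$ is pebbled, and $C$, which is local, becomes pending.
\item[(R2)] If $C$ is a downloaded piece of an output axiom of gate $g$, take a positive literal as label, chosen as in (M3).
\item[(R3)] If $C$ is inferred, it becomes pending. This can only happen if there already are pending clauses.
\end{enumerate}
Lemma \ref{lem:rules} remains true, except that the outputs of gate $g$ can now become pebbled at any time. A step which creates a pending clause creates no pebble. Rule (R3) is justified by the following lemma.

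\begin{lem}\label{lem:local}
  Let $M$ be marked with gate $g$ released, let $M\models C$, and assume that $\vp$ does not satisfy $C$. Then $C$ is local. If $C$ is a resolvent of two clauses of $M$, then $D(C)$ is implied by the clauses $D(C')$ of its pending parents $C'$.
\end{lem}
\begin{proof}
  Suppose that a total assignment $\beta$ to $X^g$ satisfies $H_{U(C)}$ and falsifies $D(C)$. Extend $\vp\cup\beta$ by setting each variable $v'$ of gate $g$ to $0$ if $v'\in C$, and to $1$ otherwise. Extend it further so as to falsify the remaining literals of $C$. The result falsifies $C$, and satisfies all clauses having a reason. Let $C'$ be pending. If $U(C')\subseteq U(C)$, then $\beta$ satisfies $D(C')$. Otherwise $C'$ contains a positive literal $v'$ which is not in $C$, and which is therefore true. So $M$ is satisfied, a contradiction.

  Now let $C$ be the resolvent of $C_1,C_2$. If both are pending, then $D(C)$ contains $D(C_1)$, or is the resolvent of $D(C_1)$ and $D(C_2)$. If, say, $C_1$ has a reason, then $\vp$ makes the resolution literal of $C_1$ true. So $\vp$ does not satisfy $C_2$, which is thus pending. Also the resolution variable is not in $X^g$, whence $D(C_2)\subseteq D(C)$.
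\end{proof}

\subsection{Open paths}

\begin{defi}
  A \textbf{path} is a sequence of nodes in which each node is a predecessor of the next, except that a path may also \textbf{cross} an unreleased gate from $a_i$ to $c_j$, if $i$ is the only active index in $S_j$. The path is \textbf{open} if none of its nodes is pebbled, and if for each such crossing no $Y_{i'}$ with $i'\in S_j$ is pebbled. A track is \textbf{free} in a set of layers if none of its nodes in these layers is pebbled.
\end{defi}
By Lemma \ref{lem:rules}, a step can spoil an open path only by pebbling its first node. Such damage can be repaired:

\begin{lem}\label{lem:reroute}
  Let $Z$ consist of at least $2s+3$ consecutive layers of one barrier. Let $P$ be an open path from the first layer of $Z$ to a node $u$ in or above the last layer of $Z$. Then, now as well as after the next step, every track which is free in $Z$ has an open path from its first node in $Z$ to $u$.
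\end{lem}
\begin{proof}
  At both times $P$ is open from the second layer of $Z$ on. Above its first layer, $Z$ contains $s+1$ disjoint pairs of consecutive layers, and so one of these pairs carries no pebble. Follow the free track up to the lower layer of this pair. Then follow the order of the nodes until a node of $P$ in the upper layer is reached, and continue along $P$.
\end{proof}

\subsection{From resistance to space}

\begin{thm}\label{thm:transfer}
  Let $\Gamma$ be a gate of size $m$, let $1\le w<m$, and let $F:=F(\Gamma,w)$.
  \begin{enumerate}
  \item If $\Gamma$ is $w$-resistant, then $\sso(F)\ge m+2w$.
  \item If $\Gamma$ is syntactically $w$-resistant, then $\rs(F)\ge m+2w-1$.
  \end{enumerate}
\end{thm}
\begin{proof}
  Assume that $M_0,\dots,M_N$ is a complete stepwise sequence of space at most $s$, which for Part 2 is syntactic. Call a time $\tau$ \emph{good} if $M_\tau$ has some marking, with no gate released, in which there is an open path from a source to the sink. Time $0$ is good, by track $W$. Let $\tau_0$ be the last good time, and fix a marking which shows this.

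  There are at most $s$ labels, and $T-1>2s$. So there is $g\in\set{2,\dots,T}$ such that no label has its variable in gate $g$, in $B:=B_{g-1}$, or in $B^+:=B_g$. Release gate $g$, and update the marking from time $\tau_0$ on. We show that the sink is never pebbled. Then the update reaches $M_N$, which is impossible, since $\bot$ can neither have a reason nor be pending.

  At time $\tau_0$ there is an open path from the first layer of $B^+$ to the sink. So repeated use of Lemma \ref{lem:reroute} gives:
  \begin{enumerate}
  \item[($*$)] As long as $B^+$ has had a free track at all times since $\tau_0$, every free track of $B^+$ has an open path from its first node in $B^+$ to the sink.
  \end{enumerate}
  Hence it suffices to show that $B^+$ always has a free track.

  \emph{Stage 1.} Let $B^\uparrow$ be the upper half of $B$, consisting of $2s+3$ layers. At time $\tau_0$ all its tracks are free. As long as it has a free track, Lemma \ref{lem:reroute} shows that every node in the last layer of $B$ is the end of an open path from the first layer of $B^\uparrow$, and so is not pebbled. During this time, and in the step following it, no clause becomes pending and no side node of $B^+$ becomes pebbled. If this lasts until time $N$, we are done. Otherwise let $\tau_1>\tau_0$ be the first time at which $B^\uparrow$ has no free track.

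  At time $\tau_1$ there are at least $W$ pebbles in $B^\uparrow$, and so at most $s-W=w-1$ elsewhere. Thus some side track is free in all layers below $B^\uparrow$. The lower half of $B$ contains two consecutive layers without pebbles, neither of which is the first layer of $B$. Let $E$ be the upper one. Following the free side track and then the order of the nodes, we see that Assertion (a) below holds at time $\tau_1$.

  \emph{Stage 2.} For $\tau\ge\tau_1$ define a state $(I_\tau,J_\tau,\Lambda_\tau)$ as follows. $I_\tau$ is the set of main tracks with a pebble in $B$, in or above layer $E$. $J_\tau$ is the set of main tracks with a pebble in $B^+$. And $\Lambda_\tau$ is the set of pairs $(D(C),U(C))$ for the pending clauses $C$. We have $\Lambda_{\tau_1}=\emptyset$ and $|J_{\tau_1}|<w$. We prove by induction on $\tau\ge\tau_1$:
  \begin{enumerate}
  \item[(a)] Every node of $E$ is the end of an open path from a source.
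  \item[(b)] $J_\tau\ne[m]$; in particular $B^+$ has a free track.
  \item[(c)] Every side track has a pebble between layer $E$ and the top of $B^+$.
  \item[(d)] The state $(I_\tau,J_\tau,\Lambda_\tau)$ is closed, and has size less than $m+w$.
  \end{enumerate}
  Assume that (a) and (b) hold up to time $\tau$. Then ($*$) is available at time $\tau$.

  Suppose that (c) fails for some side track. Then (a), this track and ($*$) give an open path from a source to the sink. Choose any context on $X^g$. Give each pending clause the reason $\pao{v'}1$, for one of its positive literals $v'$ of gate $g$. No $v'$ of gate $g$ is false, so no input axiom is falsified, and we have a marking with no gate released. The path is still open. So $\tau$ is good, contradicting $\tau>\tau_0$.

  Suppose that the state has an escape $(i,j,\beta)$. Take $\beta$ as the context on $X^g$. A pending clause $C$ with $U(C)\subseteq S_j$ gets as label a literal of $D(C)$ which is true under $\beta$. Any other pending clause gets as label one of its positive literals $v'\in Y_{i'}$ with $i'\notin S_j$. Again we have a marking with no gate released. Go from a source to the node of $E$ on track $i$ by (a), follow this track to $a_i$, cross to $c_j$, and go on to the sink by ($*$). This path is open, and so again $\tau$ would be good. Hence the state is closed.

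  The pebbles from (c), the pebbles counted by $I_\tau$ and $J_\tau$, and the pending clauses all belong to different clauses of $M_\tau$. So the size of the state is at most $s-w=m+w-1$. This proves (c) and (d).

  The states from time $\tau_1$ to time $\tau$ therefore form a $w$-run. For Part 2 this run is syntactic, by (R1) and Lemma \ref{lem:local}. Resistance gives $|J_\tau|\le m-2$, and so (b) holds at time $\tau+1$.

  It remains to show (a) at time $\tau+1$. This is clear for an erasure. If a clause is added, the $w$ pebbles from (c) persist. They lie above $B_0$, since $g\ge2$. So $B_0$ has at most $s-w<W$ pebbles, and thus has a free track. Lemma \ref{lem:reroute} with $Z=B_0$ now yields (a).
\end{proof}

\section{Application: lines in the plane}

Let $p\ge5$ be prime, and let $m:=p^2$, $t:=\lceil p^{3/2}\rceil$ and $w:=m-2t\ge1$. Consider the minimally unsatisfiable clause-set with the $p$ clauses
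\[ K_0:=\set{x_1},\qquad K_r:=\set{\ol{x_r},x_{r+1}}\ \ (1\le r\le p-2),\qquad K_{p-1}:=\set{\ol{x_{p-1}}}. \]
The gate $\Gamma_p$ has its clauses indexed by the points $(r,a)\in\mathbb Z_p^2$, with $H_{(r,a)}:=K_r$. The sets $S_j$ are the $p^2$ non-vertical lines. Each line contains every $K_r$ exactly once, and so $\Gamma_p$ is a gate.

\begin{lem}\label{lem:lines}
  $\Gamma_p$ is $w$-resistant.
\end{lem}
\begin{proof}
  We use a well-known incidence bound: if no line of a set $L$ of non-vertical lines meets a set $A$ of points, then $|A|\cdot|L|\le p^3$. Indeed, the number of points of $A\neq\emptyset$ on a random non-vertical line is a sum of $p$ pairwise independent indicators, with mean $|A|/p$. By Chebyshev's inequality it is zero with probability at most $p/|A|$.

  For a state $(I,J,\Lambda)$ let
  \begin{align*}
    I'&:=I\cup\set{i:(D,\set i)\in\Lambda\text{ for some }D},\\
    J'&:=J\cup\set{j:U\subseteq S_j\text{ for some }(D,U)\in\Lambda\text{ with }|U|\ge2}.
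  \end{align*}
  Two points lie on at most one line. So $|I'|+|J'|$ is at most the size of the state, and along a run $J'$ gains at most one element per step.

  In a closed state there is no $i\in S_j$ with $i\notin I'$ and $j\notin J'$. For otherwise choose $\beta$ which falsifies $H_i$ and satisfies the other clauses of the line $S_j$. Every $(D,U)\in\Lambda$ with $U\subseteq S_j$ has $U=\set{i'}$ with $i'\ne i$, so $\beta$ satisfies $D$, and $(i,j,\beta)$ is an escape.

  A $w$-run starts with $|J'|<w<m-t$. If it ever reached $|J'|=m-t$, the incidence bound would give $m-|I'|\le p^3/t\le t$. The state would then have size at least $2m-2t=m+w$, which is excluded. So always $|J|\le|J'|<m-t\le m-2$.
\end{proof}

By Lemmas \ref{lem:upper}, \ref{lem:lines} and Theorem \ref{thm:transfer}, applied to $F(\Gamma_p,w)$:
\begin{thm}\label{thm:lines}
  For every prime $p\ge5$ there is an unsatisfiable $F\in\Pcls4$ with $O(p^{12})$ clauses such that
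  \[ \sem(F)\le2p^2\qquad\text{and}\qquad\rs(F)+1\ge\sso(F)\ge3p^2-4\lceil p^{3/2}\rceil. \]
\end{thm}
Remarks:
\begin{enumerate}
\item Together with Lemma \ref{lem:sim}, this answers both parts of \cite[Question 3.21]{BK13} in the negative.
\item Merging erasure into the inference step, as done in \cite{BK13}, thus changes the measure of \cite{ABRW02} by a constant factor. The next section shows that a gap to resolution space remains without this change.
\end{enumerate}

\section{Application: Tseitin clause-sets}\label{sec:tseitin}

Let $w$ be large and $n:=9w$. Let $G$ be a simple $10$-regular graph on $n$ vertices with $|\partial A|\ge2|A|$ for all vertex sets $A$ with $|A|\le n/2$, where $\partial A$ is the set of edges leaving $A$. Such graphs exist for all large $n$: by Bollob\'as \cite{Bo88}, almost all $d$-regular graphs have isoperimetric number at least $d/2-\sqrt{d\ln2}$, which exceeds $2$ for $d=10$. We have
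\begin{equation}\label{eq:cut}
  |\partial A|\ge18\qquad\text{for }2\le|A|\le n/2,
\end{equation}
by $|\partial A|\ge|A|(11-|A|)$ if $|A|\le9$, and by expansion otherwise. So every non-trivial cut has at least $10$ edges.

Let $H=\set{H_1,\dots,H_m}$ be a Tseitin clause-set of $G$ with odd total charge. Its variables are the edges, and each vertex has a parity constraint on its edges, written as $2^9$ clauses of length $10$. So $m=512n$. The gate $\Gamma_G$ has these clauses, and $S_j:=[m]$ for all $j$.

\subsection{The weight of a clause}

A total assignment is \textbf{critical for} a vertex $z$ if it violates the constraint of $z$ and no other. It then falsifies exactly one $H_i$. The assignments critical for $z$ form a coset of the cycle space of $G$. Choose $z$ uniformly at random, and then a uniformly random assignment critical for $z$. For a clause $D$ let $\mu(D)$ be the probability that $D$ is falsified. Let $\crit(D)$ be the set of vertices $z$ such that some assignment critical for $z$ falsifies $D$. Call $D$ \textbf{simple} if it contains some $H_i$.

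\begin{lem}\label{lem:weight}
  Let $D$ be a clause over the edges, and let $A:=\crit(D)$.
  \begin{enumerate}
  \item Every edge of $\partial A$ occurs in $D$.
  \item If $D$ is simple, then $\mu(D)\le1/m$.
  \item If $D$ is not simple and $\mu(D)>1/(2m)$, then $|A|>n/2$ and $|D|<\frac54\log_2(2m)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  Suppose that an edge from $z\in A$ to $z'\notin A$ does not occur in $D$. Flip it in an assignment which is critical for $z$ and falsifies $D$. The result is critical for $z'$ and still falsifies $D$, a contradiction. This proves Part 1.

  For a set $Q$ of edges let $\kappa$ be the number of components of $G-Q$. The cycle spaces of $G$ and $G-Q$ differ in dimension by $|Q|+1-\kappa$. So for fixed $z$, the restriction of our random assignment to $Q$ is uniform on an affine space of this dimension. Every cut has at least $10$ edges. Hence $\kappa=2$ if $Q$ is the set of edges at one vertex, which gives $\mu(H_i)=2^{-9}/n=1/m$ and Part 2. In general we get $\kappa\le\max(1,|Q|/5)$, so the dimension is at least $4|Q|/5$, and
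  \[ \mu(D)\le\frac{|A|}n\,2^{-4|D|/5}. \]
  This yields the bound on $|D|$ in Part 3, and also $A\ne\emptyset$. If $A=\set z$, then by Part 1 all edges at $z$ occur in $D$, and $D$ is simple. If $2\le|A|\le n/2$, let $b:=|\partial A|$. Then $|D|\ge b\ge18$ by \eqref{eq:cut}, and $|A|\le b/2$. Thus $\mu(D)\le\frac b{2n}2^{-4b/5}\le\frac9n2^{-14.4}<\frac1{1024n}=\frac1{2m}$.
\end{proof}

\subsection{The separation}

\begin{lem}\label{lem:tseitin}
  For large $w$, the gate $\Gamma_G$ is syntactically $w$-resistant.
\end{lem}
\begin{proof}
  Consider a syntactic $w$-run. For a state, let $\sigma$ and $\nu$ be the numbers of pairs $(D,U)\in\Lambda$ with $D$ simple and non-simple, respectively. We show by induction for every state:
  \begin{enumerate}
  \item[(i)] All non-simple $D$ in $\Lambda$ have $\mu(D)\le1/(2m)$.
  \item[(ii)] $|J|<w$ and $\nu<2w$.
  \end{enumerate}
  Both hold in the first state. Consider a later state, and assume them for all earlier ones.

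  Suppose that a new clause $D$ violates (i). Follow the run, keeping just the non-simple clauses of $\Lambda$ in memory. Each new one is implied by at most two clauses of the preceding state, and a simple one among these can be replaced by a downloaded clause of $H$. By (ii), this gives a semantic sequence for $H$ of space at most $2w+2$ which derives $D$. Hence $\whd(\vp_D*H)\le\sem(\vp_D*H)\le2w+2$, and \eqref{eq:wid} gives $\wid(\vp_D*H)\le4w+4$.

  Restoring the literals of $D$, we obtain a resolution derivation of some $D'\subseteq D$ from $H$, with clauses of length at most $4w+4+|D|$. By Lemma \ref{lem:weight}, this is at most $n/2=4.5w$ for large $w$, and $|\crit(D')|\ge|\crit(D)|>n/2$. The clauses of $H$ have $|\crit|=1$, and $\crit$ of a resolvent is contained in the union of $\crit$ of its parents. So the derivation contains a clause $C$ with $n/4<|\crit(C)|\le n/2$. Then $|C|\ge|\partial\crit(C)|>n/2$, a contradiction. This proves (i).

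  We have $|J|\le w<m$, so there is $j\notin J$. As the state is closed, every critical assignment falsifies some $H_i$ with $i\in I$, or some clause of $\Lambda$. Therefore $1\le(|I|+\sigma)/m+\nu/(2m)$, and
  \[ m+w>|I|+\sigma+\nu+|J|\ge m+\nu/2+|J|. \]
  This proves (ii), and in particular $|J|\le m-2$.
\end{proof}

Since $m=4608w$ and all $S_j$ are equal, Lemmas \ref{lem:upper}, \ref{lem:tseitin} and Theorem \ref{thm:transfer} give:
\begin{thm}\label{thm:tseitin}
  For every sufficiently large $w$ there is an unsatisfiable $F\in\Pcls{12}$ with $O(w^6)$ clauses such that
  \[ \sso(F)\le4609\,w+5\qquad\text{and}\qquad\rs(F)\ge4610\,w-1. \]
\end{thm}

\section{Asymmetric and symmetric width}

\subsection{The upper bound}

The proof of \eqref{eq:wid} given in \cite{BK13} has one unit to spare. We repeat it in order to obtain the exact bound.
\begin{lem}\label{lem:widub}
  For unsatisfiable $F\in\Pcls q$ with $\whd(F)\le k$, $k\ge1$, we have $\wid(F)\le k+\max(k,q)-1$.
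\end{lem}
\begin{proof}
  Let $r:=\max(k,q)$, and take a refutation in which every step has a parent of length at most $k$. We show by induction that each of its clauses $C$ with $|C|\le k$ has a subclause derivable with clauses of length at most $k+r-1$. This is clear for axioms. Otherwise start at $C$, and pass to a parent of length greater than $k$ for as long as there is one. This exhibits an input resolution derivation of $C$ from axioms and earlier clauses of length at most $k$. Replace the latter by the subclauses given by induction, and apply $\vp_C$. The resulting clauses have length at most $r$, and they have a unit resolution refutation (\cite[Lemma 5.1]{BK13}). Its resolvents have length at most $r-1$. Now restore the literals of $C$.
\end{proof}

\subsection{The lower bound}

Let $k\ge3$. We use variables $x_1,\dots,x_k$, and variables $b_{\alpha,i},z_{\alpha,i,0},z_{\alpha,i,1}$ for $\alpha\in\set{0,1}^k$, $i\in[k]$. Let $N_\alpha$ be the full clause over the $x_j$ which is falsified by $\alpha$. For $\alpha,\beta\in\set{0,1}^k$ and $i\in[k]$ let
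\[ P_{\alpha,i}:=N_\alpha\cup\set{b_{\alpha,i}},\quad
   Q_{\alpha,i}:=\set{\ol{b_{\alpha,i}},z_{\alpha,i,0},z_{\alpha,i,1}},\quad
   Z_{\alpha,\beta}:=\set{\ol{z_{\alpha,i,\beta_i}}:i\in[k]}. \]
The clause-set $F_k$ consists of the $Q_{\alpha,i}$ and the pieces of all $P_{\alpha,i}$ and $Z_{\alpha,\beta}$.

\begin{thm}\label{thm:width}
  For $k\ge3$, the clause-set $F_k\in\Pcls3$ is unsatisfiable, has $O(k4^k)$ clauses, and fulfils $\whd(F_k)=k$ and $\wid(F_k)=2k-1$.
\end{thm}
\begin{proof}
  By Lemma \ref{lem:widub} it suffices to show $\whd(F_k)\le k$ and $\wid(F_k)\ge2k-1$.

  \emph{Asymmetric width.} Fix $\alpha$. For $j=0,\dots,k$ and all $\beta$ we derive the clause
  \[ \set{\ol{b_{\alpha,i}}:i\le j}\cup\set{\ol{z_{\alpha,i,\beta_i}}:i>j} \]
  of length $k$. For $j=0$ it is obtained from its pieces. For $j\ge1$ resolve $Q_{\alpha,j}$ successively with two of the clauses for $j-1$. Now start with the clause for $j=k$, and for each $i$ resolve it with the pieces of $P_{\alpha,i}$, beginning with the piece containing $b_{\alpha,i}$. This yields $N_\alpha$. The clauses $N_\alpha$ have a refutation of symmetric width $k$. Every step has a parent of length at most $k$.

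  \emph{Symmetric width.} Introduce symbols $y_{\alpha,i}$ with values in $\set{0,1,*}$. A value of $y_{\alpha,i}$ determines three variables: $b_{\alpha,i}$ is true iff $y_{\alpha,i}\ne*$, and $z_{\alpha,i,c}$ is true iff $y_{\alpha,i}=c$. Each of the three values satisfies $Q_{\alpha,i}$. A \emph{record} is one of the following:
  \begin{itemize}
  \item an equation $x_j=c$, with $c\in\set{0,1}$;
  \item an equation $y_{\alpha,i}=c$, with $c\in\set{0,1}$;
  \item a pair of equations $y_{\alpha,i}=*$ and $x_j=1-\alpha_j$.
  \end{itemize}
  A \emph{position} is a partial assignment together with one record for each assigned variable, such that:
  \begin{enumerate}
  \item The records are consistent with each other. We call an $x_j$ or $y_{\alpha,i}$ \emph{fixed} if it occurs in one of them.
  \item For no $\alpha$ are all of $y_{\alpha,1},\dots,y_{\alpha,k}$ fixed to values in $\set{0,1}$.
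  \item The value of an assigned variable $x_j$, $b_{\alpha,i}$ or $z_{\alpha,i,c}$ is determined by its record.
  \item For each split clause $A$ there is a literal $\ell\in A$ such that all assigned splitting variables of $A$ agree with $\psi_{A,\ell}$, and each of their records makes $\ell$ true.
  \end{enumerate}
  Positions are closed under unassigning variables. They falsify no clause of $F_k$: for $Q_{\alpha,i}$ this follows from Conditions 1 and 3, and a piece of $A$ either has an unassigned splitting variable, or the position is compatible with $\psi_{A,\ell}$.

  We claim that a position with at most $2k-2$ variables can be extended to any further variable. First we describe how to \emph{request} $y_{\alpha,i}$ with a preferred value $c\in\set{0,1}$.
  \begin{itemize}
  \item If $y_{\alpha,i}$ is fixed, copy a record in which it occurs.
  \item Otherwise, if Condition 2 permits it, take the record $y_{\alpha,i}=c$.
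  \item Otherwise $k-1$ variables have records fixing the other $y_{\alpha,i'}$ to values in $\set{0,1}$, and these records fix no $x_j$. At most $k-1$ variables remain, so some $x_j$ is not fixed. Take the record $y_{\alpha,i}=*$, $x_j=1-\alpha_j$.
  \end{itemize}
  To assign $x_j$, use its fixed value if there is one, and any value otherwise. To assign $b_{\alpha,i}$ or $z_{\alpha,i,c}$, request $y_{\alpha,i}$. For a splitting variable of $A$, if another one of $A$ is assigned, copy its record and keep $\ell$. If not, we need a record making some $\ell\in A$ true.
  \begin{itemize}
  \item Let $A=Z_{\alpha,\beta}$. By Condition 2 some $y_{\alpha,i}$ is not fixed, or is fixed to $*$. Request it with preferred value $1-\beta_i$. This makes $z_{\alpha,i,\beta_i}$ false.
  \item Let $A=P_{\alpha,i}$. If some $x_j$ is not fixed to $\alpha_j$, take the record $x_j=1-\alpha_j$. Otherwise no $y_{\alpha,i'}$ is fixed to $*$. Moreover $k$ variables have records fixing the $x_j$, and none of these records mentions a $y_{\alpha,i'}$. So at most $k-2$ of the $y_{\alpha,i'}$ are fixed. Requesting $y_{\alpha,i}$ thus gives a value in $\set{0,1}$, which makes $b_{\alpha,i}$ true.
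  \end{itemize}
  This proves the claim. Now suppose that $F_k$ has a refutation with clauses of length at most $2k-2$. As in \cite{AD08}, walk from $\bot$ towards the axioms, keeping a position which assigns exactly the variables of the current clause and falsifies it. In each step extend the position to the resolution variable, move to the falsified parent, and unassign the variables not in it. We arrive at a falsified clause of $F_k$, a contradiction.
\end{proof}
Remarks:
\begin{enumerate}
\item For $k\ge4$ we have $2k-1>k+2$, and so $F_k$ refutes \cite[Conjecture 5.6]{BK13}.
\item By Lemma \ref{lem:widub}, $2k-1$ is exactly the largest symmetric width of an unsatisfiable 3-CNF of asymmetric width $k\ge3$.
\end{enumerate}

\section{Conclusion and outlook}

Resolution space, stepwise semantic space and semantic space are pairwise separated by constant factors, on clause-sets of bounded clause-length, and the factor $2$ between the two widths is necessary. Our examples for space need a large memory, and say nothing about \cite[Conjecture 3.15]{BK13}, which concerns space $3$.

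\begin{quest}
  What are the exact worst-case ratios $\rs/\sem$ and $\rs/\sso$? Passing the gate $\Gamma_p$ in place nearly doubles the memory. We obtain only $3/2$, since the side tracks add $w$ to both bounds. Can they be dispensed with?
\end{quest}

\begin{quest}
  Are there 3-CNFs of size polynomial in $k$, with asymmetric width $k$ and symmetric width $(2-o(1))k$?
\end{quest}

\end{document}
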